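# Tight Convergence Rates of Bayesian Network Policy Gradient with Log-Barrier Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian network (BN) policies let cooperating agents condition on one another's actions. Tabular softmax BN policy gradient with a log barrier is known to find an $\epsilon$-Nash policy in $O(\epsilon^{-2})$ iterations, and an $\epsilon$-optimal policy if the network is fully correlated. We prove that the same algorithm, under the same assumptions, needs only $O(\epsilon^{-1}\log(1/\epsilon))$ iterations for both tasks. This is tight for optimality, and tight up to the logarithm for Nash policies. The constants involve no reward gap or trajectory-dependent quantity, but they are exponential in the size of the game. For Nash policies we show that no polynomial constant is possible. For fully-correlated networks, decreasing the barrier weight gives $O(1/\epsilon)$ with a polynomial constant, and increasing the stepsize as well gives linear convergence of the last iterate.

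## 1 Introduction

In cooperative multi-agent reinforcement learning, agents that randomize independently can settle on a poor equilibrium. A Bayesian network policy lets each agent see the actions of its parents in a directed acyclic graph (DAG) before it acts [1]. Its basic training method is simultaneous softmax policy gradient, with a log barrier that keeps every action in play. This paper determines how the number of iterations of that method depends on the accuracy $\epsilon$.

The log-barrier analysis began with an $O(\epsilon^{-2})$ bound for one agent [2], later extended to product policies [3, 4]. Our starting point is the work of Chen et al. [5], who give $O(\epsilon^{-2})$ best-iterate bounds for the Nash-gap on any DAG and for the optimality-gap on a fully-correlated DAG. A sequel treats subteams in decomposable games [6]. Faster multi-agent rates are known for the preconditioned *natural* policy gradient. Sun et al. [7] obtain $O(1/\epsilon)$ in terms of a suboptimality gap. Chen et al. [8] obtain an averaged $O(1/T)$ rate for BN policies, using an exploration assumption that they then remove with a reweighted barrier. For one agent, unregularized softmax policy gradient has rate $O(1/T)$ [9], and a linear rate with normalized steps [10]. Both depend on the smallest probability of an optimal action along the run, which can be exponentially small [11].

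We lower the exponent in both theorems of [5] from two to one without changing the algorithm (Theorems 1 and 2). Theorem 1 also improves the log-barrier rates of [3, 4] for product policies in cooperative games. For fully-correlated networks, two scalar schedules fixed in advance give linear convergence at a polynomial rate (Theorem 3). Theorem 4 gives the lower bounds. In particular, the Nash exponent is exactly one for games of fixed size, and exactly two among bounds polynomial in the size.

## 2 Preliminaries

**Cooperative Markov Game.** There are $N$ agents, a finite state set $\mathcal S$, and a finite joint action set $\mathcal A=\prod_i\mathcal A^i$ with $|\mathcal A^i|\ge2$. The game has transition kernel $P$, common reward $r$, initial distribution $\mu$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A joint policy $\pi$ has value functions $V_\pi,Q_\pi$, advantage $A_\pi=Q_\pi-V_\pi$, and unnormalized visitation measure $d_\pi(s)=\sum_t\gamma^t\Pr^\pi(s_t=s)$, where $s_0\sim\mu$. The performance difference lemma [12] states that
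$$V_{\pi'}(\mu)-V_\pi(\mu)=\sum_s d_{\pi'}(s)\sum_a\pi'(a|s)A_\pi(s,a).\tag{1}$$

**Definition 1 ($\epsilon$-Nash policy).** The *Nash-gap* of $\pi$ is the largest increase of $V_\pi(\mu)$ that one agent can obtain by replacing its local policy. The policy is *$\epsilon$-Nash* if this gap is at most $\epsilon$.

**Definition 2 ($\epsilon$-optimal policy).** The *optimality-gap* of $\pi$ is $\max_{\pi'}V_{\pi'}(\mu)-V_\pi(\mu)$, with the maximum over all joint policies. The policy is *$\epsilon$-optimal* if this gap is at most $\epsilon$.

## 3 Bayesian Network Joint Policy

Fix a DAG on the agents, and let $\mathcal P^i$ be the set of parents of $i$. A tabular softmax BN policy has the form
$$\pi_\theta(a|s)=\prod_i\pi^i(a^i|s,a^{\mathcal P^i}),\qquad \pi^i(a^i|s,p)\propto\exp(\theta^i_{s,p,a^i}),\quad p\in\mathcal A^{\mathcal P^i}.$$
We call each vector $\theta^i_{s,p,\cdot}$ a *block*. The size of the problem is measured by the total number of parameters and by the largest number held by one agent:
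$$n=|\mathcal S|\sum_i|\mathcal A^{\mathcal P^i}||\mathcal A^i|,\qquad K=|\mathcal S|\max_i|\mathcal A^{\mathcal P^i}||\mathcal A^i|.$$

With only some actions as arguments, $\pi_\theta$ denotes their marginal probability, and $Q_\theta$ denotes the conditional expectation of $Q_{\pi_\theta}(s,a)$ given them. The local advantage is $A^i_\theta(s,p,a^i)=Q_\theta(s,p,a^i)-Q_\theta(s,p)$.

## 4 Learning dynamics

### 4.1 Policy gradient dynamics with log-barrier regularization

We use the objective of [5]:
$$L_\lambda(\theta)=V_\theta(\mu)-\lambda R(\theta),\qquad R(\theta)=\sum_i\frac1{|\mathcal S||\mathcal A^{\mathcal P^i}|}\sum_{s,p}\mathrm{KL}\big(\mathrm{Unif}_{\mathcal A^i},\pi^i(\cdot|s,p)\big).$$
All agents start from the uniform policy and update simultaneously:
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\nabla L_{\lambda_t}(\theta_t).\tag{2}$$

**Lemma 1** (Gradient form [1, 5], proof in Appendix A.1)**.**
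$$\frac{\partial L_\lambda}{\partial\theta^i_{s,p,a^i}}=d_\theta(s)\,\pi_\theta(p|s)\,\pi^i(a^i|s,p)\,A^i_\theta(s,p,a^i)+\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}\Big(\frac1{|\mathcal A^i|}-\pi^i(a^i|s,p)\Big).$$

Our standing assumptions are those of [5], with rewards rescaled.

**Assumption 1.** $d_\pi(s)>0$ for all $\pi$ and $s$.

**Assumption 2.** Rewards lie in $[0,1]$.

By compactness, $d_{\min}=\min_{\pi,s}d_\pi(s)$ is positive and $M=\max_{\pi,\pi',s}d_\pi(s)/d_{\pi'}(s)$ is finite. Any upper bound may replace $M$ below. Put
$$\beta_\lambda=4NH^3+\lambda/|\mathcal S|,\qquad \tau=H\big(3+\log(H/d_{\min})\big).$$
The condition $\eta\le1/\beta_\lambda$ admits every stepsize allowed in [5]. For $\lambda\le H$ it admits $\eta=1/(5NH^3)$. Throughout, $\epsilon\in(0,1]$, and unmarked norms are Euclidean.

### 4.2 Convergence rates with a constant barrier weight

**Lemma 2** (Approximate stationary points are near-Nash, after [2, 5], proof in Appendix A.2)**.** If $\|\nabla L_\lambda(\theta)\|\le\lambda/K$, then $\pi_\theta$ is $\lambda M$-Nash.

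**Theorem 1** (Convergence rate on any DAG, proof in Appendix A.3)**.** Run (2) with constant $\lambda=\epsilon/M$ and $\eta\le1/\beta_\lambda$. The total number of $t\ge0$ with $\text{Nash-gap}_t>\epsilon$ is at most
$$T=\frac1\eta\min\Big\{\frac{2HM^2K^2}{\epsilon^2},\ \ n^{cn}\,\frac M\epsilon\log\frac{2MH}\epsilon\Big\},$$
where $c$ is an absolute constant. In particular, $\min_{t\le T}\text{Nash-gap}_t\le\epsilon$.

The first term is the usual bound, which allows the gradient to stay of order $\epsilon$ while the objective crosses its whole range. We show that gradients this small occur only on a set of objective values of total length $O(\epsilon\log(1/\epsilon))$. The tools are Yomdin's idea of measuring near-critical values [13] and the curve argument used to bound the length of gradient trajectories [14, 15]. Josz [16] derives an $o(1/t)$ gradient rate from such length bounds for a fixed objective. Here the objective changes with $\epsilon$ and its maximizers can escape to infinity, so the bound must be uniform in $\lambda$.

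**Definition 3 (Fully-correlated BN policy).** A BN policy is *fully correlated* if every two agents are joined by an edge. In this case $K=|\mathcal S||\mathcal A|$.

**Lemma 3** (Approximate stationary points nearly maximize both objectives, proof in Appendix A.4)**.** For a fully-correlated BN policy and $\lambda>0$, let $L^*_\lambda=\max_\theta L_\lambda(\theta)$.

1. If $\|\nabla L_\lambda(\theta)\|\le\lambda/(2\sqrt NK)$, then $\pi_\theta$ is $\lambda M$-optimal and $L_\lambda^*-L_\lambda(\theta)\le\lambda M$.
2. For every $\theta$, the optimality-gap is at most $2(L^*_\lambda-L_\lambda(\theta))+2\lambda M$.

The corresponding optimality bound in [5] is $2^{N+1}N\lambda M$. The exponential factor disappears because the barrier terms of consecutive agents cancel. The bound on $L^*_\lambda-L_\lambda$ persists under ascent, which yields last-iterate guarantees.

**Theorem 2** (Convergence rate of the fully-correlated BN policy gradient, proof in Appendix A.5)**.** Run (2) on a fully-correlated BN policy with constant $\lambda=\epsilon/(4M)$ and $\eta\le1/\beta_\lambda$. Then $\text{optimality-gap}_t\le\epsilon$ for **every**
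$$t\ge\frac{128NM^2K^2}{\eta}\min\Big\{\frac H{\epsilon^2},\ \ \frac{3J\sum_i|\mathcal A^i|}{\epsilon}\log\frac{24KMH^2}\epsilon\Big\},$$
where $J\le|\mathcal A|^{|\mathcal S|}$ is the number of distinct values $V_\sigma(\mu)$ of deterministic policies $\sigma$.

Even the first term improves Theorem 2 of [5] by a factor of order $2^NN\max_i|\mathcal A^i|^2$.

### 4.3 Convergence rates with a decreasing barrier weight

We can remove $J$ and the logarithm by lowering $\lambda$ gradually, as in interior-point path following. The curvature of the objective then shrinks with $\lambda$, so the stepsize can grow. Vanishing curvature was exploited in [10], and geometrically increasing stepsizes were used for policy mirror descent in [17].

**Theorem 3** (Last-iterate rates with polynomial constants, proof in Appendix A.6)**.** Run (2) on a fully-correlated BN policy with
$$\lambda_0=\frac HM,\qquad\frac1{\lambda_{t+1}}=\frac1{\lambda_t}+\frac{\eta_t}{48NMK^2},\qquad 0<\eta_t\le\max\Big\{\frac1{\beta_{\lambda_t}},\frac1{13NM\tau^2\lambda_t}\Big\}.$$
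Then $\text{optimality-gap}_t\le6M\lambda_t$ for all $t$. In particular:

(a) The stepsize $\eta_t=1/(5NH^3)$ gives $\text{optimality-gap}_t\le1440N^2M^2K^2H^3/t$.

(b) The stepsize $\eta_t=1/(13NM\tau^2\lambda_t)$ gives
$$\text{optimality-gap}_t\le6H\Big(1+\frac1{624N^2M^2K^2\tau^2}\Big)^{-t}.$$

The result extends to exactly decomposable subteams, a setting motivated by [6].

**Corollary 1.** Let the DAG be a disjoint union of $k$ fully-correlated subteams. Suppose $r(s,a)$ and $P(s'|s,a)$ are sums of terms that each depend on $a$ only through one subteam. Then Theorem 3 holds with $kM$ in place of $M$.

Here $K$ involves only the largest subteam, so the rate is polynomial in $N$ for subteams of bounded size.

### 4.4 Lower bounds

**Theorem 4** (Lower bounds, proof in Appendix A.7)**.** Consider (2) with $\eta_t\le1/\beta_{\lambda_t}$. Each statement below holds for a game with two actions per agent and $M=H=1$.

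(a) For every DAG and every $|\mathcal S|$, there is a game in which, for all weights $\lambda_t\ge0$, both gaps at time $t$ are at least $\big(2+\frac8K\sum_{l<t}\eta_l\big)^{-1}$.

(b) For $\epsilon<1/16$, there is a one-state game with two fully-correlated agents in which, for all constant $\lambda\ge0$ and $\eta$, reaching an $\epsilon$-optimal policy takes at least $\frac1{36\eta\epsilon}\log\frac1{12\epsilon}$ iterations.

(c) For all small $\epsilon$, there is a one-state game with $O(\log^2(1/\epsilon))$ agents and no edges in which, for all nonincreasing weights $\lambda_t\ge0$, reaching an $\epsilon$-Nash policy takes $\Omega(\epsilon^{-2})$ iterations.

In its dependence on $\epsilon$, part (a) matches Theorem 3(a), and matches Theorem 1 up to the logarithm. Part (b) matches Theorem 2, logarithm included. Part (c) rules out every Nash bound of the form $\mathrm{poly}(n)\,\epsilon^{-2+\alpha}$ with $\alpha>0$. It also shows that $n^{cn}$ in Theorem 1 cannot be replaced by $2^{o(\sqrt n)}$.

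Theorem 1 of [5] is printed with $|\mathcal S|\max_i|\mathcal A^i|$ in place of $K$. By (a), the dependence on parent actions cannot be dropped. The first term of our Theorem 1 is the corrected form of that bound.

## 5 Limitations

The results concern tabular policies and exact gradients. The best constant in Theorem 1 lies between $2^{\Omega(\sqrt n)}$ and $n^{O(n)}$, and we do not know whether its logarithm is necessary. We also leave open whether $J$ in Theorem 2 can be replaced by a polynomial, and whether $K^2$ in Theorem 3 can be reduced to $K$.

## A Proofs of Theorems 1–4

Write $V(\theta)=V_\theta(\mu)$, and let $\Delta(\theta)$ be the optimality-gap. We omit the subscript $\theta$ when it is clear.

**Lemma 4.** $\|\nabla^2R\|\le1/|\mathcal S|$ and $\|\nabla^2V(\theta)\|\le\min\{4NH^3,\,2N\tau^2\Delta(\theta)\}$.

*Proof.* The Hessian of $R$ is block diagonal. Each block is a log-sum-exp Hessian, of norm at most one, times a weight at most $1/|\mathcal S|$.

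Differentiate along a unit vector $u$. The first derivative of $\log\pi^i$ has magnitude at most $\sqrt2\|u^i\|$, and the second lies in $[-\|u^i\|^2,0]$. The probability $f$ of a feasible history $(s_0,a_0,\dots,s_t,a_t)$ therefore satisfies $|(\log f)'|\le\sqrt{2N}(t+1)$ and $-(t+1)\le(\log f)''\le0$. Hence $|f''|\le2N(t+1)^2f$. For any function $\phi\ge0$ this gives
$$\Big|\partial_u^2\,\mathbb E\sum_t\gamma^t\phi(s_t,a_t)\Big|\le2N\sum_t\gamma^t(t+1)^2\,\mathbb E\,\phi(s_t,a_t).$$
Taking $\phi=r$ gives $4NH^3$.

For $\phi=-A_{\pi^*}\ge0$, with $\pi^*$ optimal in every state, the differentiated quantity is $\Delta$ by (1). It remains to show that $\sum_t\gamma^t(t+1)^2\Pr(s_t=s)\le\tau^2d(s)$. Let $X$ take the value $t$ with probability $\gamma^t\Pr(s_t=s)/d(s)$. Then $\Pr(X\ge x)\le e^{-x/H}H/d_{\min}$ for $x\ge0$. So $X$ is stochastically dominated by $H\log(H/d_{\min})+HY$, with $Y$ standard exponential. Minkowski's inequality gives $\mathbb E(X+1)^2\le\tau^2$. □

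Thus $L_\lambda$ is $\beta_\lambda$-smooth, and $\eta_t\le1/\beta_{\lambda_t}$ implies
$$L_{\lambda_t}(\theta_{t+1})\ge L_{\lambda_t}(\theta_t)+\tfrac12\eta_t\|g_t\|^2.\tag{3}$$
If $\lambda_t$ is also nonincreasing, then $R\ge0=R(0)$ and $0\le V\le H$ give
$$V(\theta_t)\ge V(0),\qquad\sum_t\eta_t\|g_t\|^2\le2H.\tag{4}$$

### A.1 Proof of Lemma 1

By (1), $\nabla V=\sum_sd(s)\,\mathbb E_{a\sim\pi}[Q(s,a)\nabla\log\pi(a|s)]$. The derivative of $\log\pi(\bar a|s)$ in $\theta^i_{s,p,a^i}$ is $\mathbf 1\{\bar a^{\mathcal P^i}=p\}\big(\mathbf 1\{\bar a^i=a^i\}-\pi^i(a^i|s,p)\big)$, which gives the first term. Since $\log\pi=\sum_i\log\pi^i$,
$$R(\theta)=\frac1{|\mathcal S|}\sum_s\mathrm{KL}\big(\mathrm{Unif}_{\mathcal A},\pi(\cdot|s)\big).\tag{5}$$
Averaging the same derivative over uniform $\bar a$ gives the second term. □

### A.2 Proof of Lemma 2

Each partial derivative of agent $i$ is at most $\lambda/(|\mathcal S||\mathcal A^{\mathcal P^i}||\mathcal A^i|)$. Lemma 1 then gives
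$$d(s)\pi(p|s)A^i(s,p,a^i)\le\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}.$$
If agent $i$ deviates to $\bar\pi^i$, the joint policy becomes $\bar\pi=\pi\bar\pi^i/\pi^i$. Therefore
$$\sum_a\bar\pi(a|s)A(s,a)=\sum_{p,a^i}\pi(p|s)\bar\pi^i(a^i|s,p)A^i(s,p,a^i)\le\frac\lambda{|\mathcal S|d(s)}.$$
By (1), the deviation gains at most $\lambda M$. □

### A.3 Proof of Theorem 1

In Lemmas 5 and 6, $0<\lambda\le H$ and $\eta\le1/\beta_\lambda$ are constant, and $B=\log(6KH^2/\lambda)>1$. An analogue of Lemma 5 for natural gradient play appears in [3].

**Lemma 5** (The iterates stay in a box of logarithmic size)**.** All parameters of agent $i$ stay in $[-B,|\mathcal A^i|B]$, and $R(\theta_t)\le B\sum_i|\mathcal A^i|$.

*Proof.* The gradient sums to zero on each block, and hence so does $\theta_t$. An action with parameter $x$ therefore has local probability at most $e^x$. By Lemma 1, its partial derivative is at least $\lambda/K-2H^2e^x$, which is nonnegative for $x\le1-B$. Every partial derivative has magnitude at most $H^2+\lambda/|\mathcal S|\le\beta_\lambda$, so a step changes $x$ by at most one. By induction $x\ge-B$, and the zero sum gives the upper bound. Finally, the KL term of a zero-sum block is at most its largest entry. □

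**Lemma 6** (Counting iterates)**.** Let $\delta>0$ and $W\ge1$. Suppose that for every $\rho\ge\delta$, the set $\{L_\lambda(\theta_t):\|g_t\|\le2\rho\}$ is covered by $C$ intervals of length $W\rho$. Then at most $6CW/(\eta\delta)$ iterates have $\|g_t\|>\delta$.

*Proof.* Consider the iterates with $\rho<\|g_t\|\le2\rho$. If there are any, (4) gives $\eta\rho\le\sqrt{2\eta H}\le1$. By (3), their objective values are pairwise more than $\eta\rho^2/2$ apart. So their number is at most $C(1+2W/(\eta\rho))\le3CW/(\eta\rho)$. Sum over $\rho=\delta,2\delta,4\delta,\dots$ □

The next lemma uses two standard facts.

- *Quantifier elimination* [18]. Consider a first-order formula over $\mathbb R$ with $\ell\ge1$ free variables and $\omega$ quantifier blocks of sizes $n_1,\dots,n_\omega$, built from $m$ real polynomials of degree at most $D$, where $D\ge2$. It is equivalent to a quantifier-free formula whose polynomials have number and degree at most $(mD)^{2^{O(\omega)}\ell n_1\cdots n_\omega}$.
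- *Monotonicity* [19, Chapters 3 and 7]. Outside a finite set, a semialgebraic function of one variable is locally $C^1$, and locally either constant or strictly monotone.

**Lemma 7** (Near-critical values)**.** For $b,\rho>0$, let $Z=\{\theta\in[-b,b]^n:\|\nabla V(\theta)\|\le\rho\}$. Then $Y=V(Z)$ is covered by $n^{O(n)}$ intervals of length $2nb\rho$. The implied constant is absolute.

*Proof.* Use the coordinates $x_j=e^{\theta_j}$. Multiply the Bellman equation of each state by the softmax denominators of all blocks at that state. Cramer's rule then gives $V=f/h$, where $f,h$ are polynomials in $x$ of degree at most $n$, and $h\ne0$ on the positive orthant. Since $\partial/\partial\theta_j=x_j\,\partial/\partial x_j$, the compact set $Z$ is described in $x$ by $O(n)$ polynomial inequalities of degree $O(n)$.

We first select one point from each fiber $Z_y=Z\cap\{V=y\}$, $y\in Y$. The concave function $v\mapsto\min_{x\in Z_y}v\cdot x$ is differentiable almost everywhere, and the minimizer is unique wherever it is differentiable. By Fubini's theorem, we can fix $v$ so that the minimizer is unique for almost all $y\in Y$. The exceptional $y$ form a semialgebraic null set, which is finite.

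Let $\Gamma_j$ be the set of pairs $(y,x_j)$ for which $x$ is a minimizer on $Z_y$. Call $y\in Y$ *regular for $j$* if, over some open interval around $y$, $\Gamma_j$ is the graph of a $C^1$ function that is constant or strictly monotone. By the monotonicity theorem, the set $X_j$ of the other points of $Y$ is finite.

To bound $|X_j|$, consider
$$\Omega_j=\{(V(x),\,x_j,\,v\cdot x):x\in Z\}\subset\mathbb R^3.$$
It is defined with one block of $n$ quantifiers. So it has a quantifier-free description with $n^{O(n)}$ polynomials of degree $n^{O(n)}$. The sets $\Gamma_j$ and $X_j$ are defined from $\Omega_j$ by fixed formulas whose number of variables is an absolute constant. A second elimination describes $X_j$ by $n^{O(n)}$ univariate polynomials of degree $n^{O(n)}$. Every point of the finite set $X_j$ is a root of one of these that is not identically zero. Hence $X=\bigcup_jX_j$ has $n^{O(n)}$ points.

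The set $Y\setminus X$ is a union of open intervals with endpoints in $X$. On such an interval $I$, the minimizer traces a $C^1$ curve $\theta(y)\in Z$ with monotone coordinates. Differentiating $V(\theta(y))=y$ gives $1\le\rho\sum_j|\theta_j'(y)|$. Each coordinate has total variation at most $2b$, so integration gives $|I|\le2nb\rho$. □

*Proof of Theorem 1.* Put $\delta=\lambda/K=\epsilon/(MK)$. By Lemma 2, it suffices to count the iterates with $\|g_t\|>\delta$. By (4) there are at most $2H/(\eta\delta^2)$, which is the first bound.

Now let $\rho\ge\delta$ and $\|g_t\|\le2\rho$. We have $\lambda\le n\rho$ and $\|\nabla R\|\le\|\nabla R\|_1\le2N\le n$, so $\|\nabla V(\theta_t)\|\le2n^2\rho$. Lemma 5 gives $\theta_t\in[-nB,nB]^n$ and $0\le\lambda R(\theta_t)\le n^2B\rho$. By Lemma 7, the hypothesis of Lemma 6 holds with $C=n^{O(n)}$ and $W=5n^4B$. The count is therefore at most $n^{O(n)}MB/(\eta\epsilon)$. Since $B\le\log(3n)+2\log(2MH/\epsilon)$, the second bound follows. □

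### A.4 Proof of Lemma 3

The maximum $L_\lambda^*$ is attained. Indeed, $V$ is bounded, $L_\lambda$ is unchanged by adding a constant to a block, and $R$ is coercive on zero-sum blocks.

Number the agents topologically and fix $(s,a)$. For $0\le i\le N$, put
$$w_i=d(s)\pi(a^{1:i}|s),\qquad b_i=\frac{\lambda}{|\mathcal S|\prod_{j\le i}|\mathcal A^j|},\qquad U_i=Q(s,a^{1:i})+\frac{b_i}{w_i}.$$
By Lemma 1, the partial derivative of $L_\lambda$ in $\theta^i_{s,a^{1:i-1},a^i}$ equals $w_i(U_i-U_{i-1})$. Define
$$G(s,a)=w_N(U_N-U_0)=d(s)\pi(a|s)A(s,a)+\frac\lambda K-\frac{\lambda}{|\mathcal S|}\pi(a|s).$$
Telescoping, with $w_N\le w_i$, gives
$$|G(s,a)|\le\sum_{i=1}^Nw_i|U_i-U_{i-1}|\le\sqrt N\,\|\nabla L_\lambda(\theta)\|.\tag{6}$$

*Part 1.* Here $|G|\le\lambda/(2K)$. Rearranging the definition of $G$ gives
$$y(s,a):=1-\frac{|\mathcal S|d(s)A(s,a)}\lambda\ge\frac1{2|\mathcal A|\pi(a|s)}>0.\tag{7}$$
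Thus $d(s)A(s,a)\le\lambda/|\mathcal S|$, and (1) gives $\Delta(\theta)\le\lambda M$.

Take any $\theta'$, with policy $\pi'$. Put $q_s=d_{\pi'}(s)/d(s)\in[1/M,M]$ and $y_s=\sum_a\pi'(a|s)y(s,a)$. By (1),
$$V(\theta')-V(\theta)=\frac\lambda{|\mathcal S|}\sum_sq_s(1-y_s).$$
By (5), Jensen's inequality and (7),
$$R(\theta)-R(\theta')=\frac1{|\mathcal S||\mathcal A|}\sum_{s,a}\log\frac{\pi'(a|s)}{\pi(a|s)}\le\frac1{|\mathcal S|}\sum_s\log(2y_s).$$
The inequality $\log(qy)\le qy-1$ gives $q(1-y)+\log(2y)\le q-1-\log q+\log2$. For $q\in[1/M,M]$ this is at most $M-1+\log2<M$. Hence $L_\lambda(\theta')-L_\lambda(\theta)\le\lambda M$.

*Part 2.* Let $\hat\theta$ maximize $L_{2\lambda}$. Part 1 gives $\Delta(\hat\theta)\le2\lambda M$. Since $2L_\lambda=L_{2\lambda}+V$,
$$2\big(L^*_\lambda-L_\lambda(\theta)\big)\ge2\big(L_\lambda(\hat\theta)-L_\lambda(\theta)\big)\ge V(\hat\theta)-V(\theta)\ge\Delta(\theta)-2\lambda M.\qquad\square$$

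### A.5 Proof of Theorem 2

Put $\delta=\lambda/(2\sqrt NK)$. Once some iterate has $\|g_t\|\le\delta$, Lemma 3 and (3) give $\Delta\le4\lambda M=\epsilon$ from then on. So it suffices to count the iterates with $\|g_t\|>\delta$. The bound $2H/(\eta\delta^2)$ from (4) is the first term.

For the second, let $\sigma(s)$ be a most likely joint action at $s$ under $\theta_t$, so that $\pi(\sigma(s)|s)\ge1/|\mathcal A|$. The definition of $G$ and (6) give
$$|d(s)A(s,\sigma(s))|\le|\mathcal A|\sqrt N\|g_t\|+\lambda/|\mathcal S|.$$
By (1), $|V(\theta_t)-V_\sigma(\mu)|\le\lambda M\big(1+\|g_t\|/(2\delta)\big)$.

Let $\bar R=B\sum_i|\mathcal A^i|\ge2$ be the bound of Lemma 5. If $\rho\ge\delta$ and $\|g_t\|\le2\rho$, then
$$|L_\lambda(\theta_t)-V_\sigma(\mu)|\le\lambda(2M+\bar R)\rho/\delta\le2\lambda M\bar R\rho/\delta.$$
Lemma 6 applies with $C=J$ and $W=4\lambda M\bar R/\delta$. It bounds the count by $384NM^2K^2J\bar R/(\eta\epsilon)$, which is the second term. □

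### A.6 Proof of Theorem 3 and Corollary 1

Let $F_\lambda=\Delta/\lambda+R$ and $E_\lambda=F_\lambda-\min F_\lambda=(L^*_\lambda-L_\lambda)/\lambda$. On the set $\{E_\lambda\le2M\}$, Lemmas 3 and 4 give
$$\Delta\le6M\lambda,\qquad\|\nabla^2L_\lambda\|\le\beta':=13NM\tau^2\lambda.\tag{8}$$
We prove $E_{\lambda_t}(\theta_t)\le2M$ by induction. Initially, $E_{\lambda_0}(0)\le H/\lambda_0=M$. Assume the claim at time $t$, and write $\lambda=\lambda_t$.

*The step satisfies (3).* We need only consider $\eta_t\le1/\beta'$ and $g_t\ne0$. The function $\varphi(\alpha)=L_\lambda(\theta_t+\alpha g_t)-L_\lambda(\theta_t)$ is positive for small $\alpha>0$. Up to its first positive zero, the segment stays in $\{E_\lambda\le2M\}$, so (8) gives $\varphi(\alpha)\ge\alpha(1-\alpha\beta'/2)\|g_t\|^2$. That zero, if it exists, is therefore at least $2/\beta'$, and (3) follows. In particular, $\Delta(\theta_{t+1})\le6M\lambda$.

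*Lowering the weight preserves the claim.* Put $h=\eta_t\lambda/(8NK^2)$. Since $\eta_t\lambda\le|\mathcal S|$, we have $h\le1$. Lowering the weight cannot decrease $\min F_\lambda$, and it raises $F_\lambda(\theta_{t+1})$ by $(1/\lambda_{t+1}-1/\lambda)\Delta(\theta_{t+1})\le h$. Thus
$$E_{\lambda_{t+1}}(\theta_{t+1})\le E_\lambda(\theta_t)-\frac{\eta_t\|g_t\|^2}{2\lambda}+h.$$
If $\|g_t\|>\lambda/(2\sqrt NK)$, the subtracted term is at least $h$. Otherwise $E_\lambda(\theta_t)\le M$ by Lemma 3. In both cases the right side is at most $2M$, which completes the induction.

Now (8) gives $\Delta(\theta_t)\le6M\lambda_t$. Parts (a) and (b) follow by solving the recursion for $1/\lambda_t$.

For Corollary 1, let $C_1,\dots,C_k$ be the subteams. The function $Q$ is additive over them, and they act independently given $s$. Hence $A(s,a)=\sum_l\big(Q(s,a^{C_l})-V(s)\big)$. The regularizer is additive as well. Apply (6), (7) and the estimates of Part 1 to each subteam, with its own joint action set, and sum over subteams. This proves Lemma 3 with $kM$ in place of $M$. The induction above uses the DAG only through that lemma. □

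### A.7 Proof of Theorem 4

Take $\gamma=0$, uniform $\mu$ and actions $\{0,1\}$. The stepsize condition gives $\eta_t\le1/(4N)$ and $\eta_t\lambda_t\le|\mathcal S|$.

**Part (a).** Let agent $j$ have the most parents, and set $r(s,a)=a^j$. We claim that all other agents stay uniform, and that all blocks of $j$ share one log-odds $z_t$ for action 1. Indeed, under such a policy all actions are independent, so the other agents have zero gradient and the blocks of $j$ have equal gradients.

Both gaps equal $q_t=1/(1+e^{z_t})$, and
$$z_{t+1}=z_t+\frac{4\eta_t}K\Big[q_t(1-q_t)-\lambda_t\big(\tfrac12-q_t\big)\Big].$$
For $z_t\ge0$ we have $0\le\frac12-q_t\le z_t/4$. As $K\ge2|\mathcal S|$, induction gives $z_t\ge0$ and $z_{t+1}\le z_t+4\eta_tq_t/K$. Using $e^x\le1+2x$ on $[0,1]$, we get $e^{z_{t+1}}\le e^{z_t}+8\eta_t/K$. Summing proves (a).

**Part (b).** Agent 1 is the parent of agent 2. Set $r(0,\cdot)=1-2\epsilon$, $r(1,1)=1$ and $r(1,0)=0$. Write $p=\pi^1(1)=1/(1+e^{-x})$ and $q=\pi^2(0|a^1=1)=1/(1+e^z)$. The increments of $x$ and $z$ are
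$$u=2\eta\big[p(1-p)(2\epsilon-q)+\lambda(\tfrac12-p)\big],\qquad v=2\eta\big[pq(1-q)-\tfrac\lambda2(\tfrac12-q)\big].$$
The gap is $2\epsilon(1-p)+pq$, so $\epsilon$-optimality requires $p\ge\frac12$ and $q\le2\epsilon$. Let $T$ be the first time both hold. We may assume it is finite.

As in (a), $z_t\ge0$. A step can decrease $q$ only if $q>\min\{1/4,\lambda/8\}$. It decreases $q$ by a factor of at most two, because $v\le1/16$. Hence $q_t\ge\min\{1/8,\lambda/16\}$ for all $t$, which forces $\lambda\le32\epsilon$.

Before time $T$, $u>0$ is possible only when $x<0$. Since $|u|\le1$, we get $x_t\le1$ for $t\le T$.

Consider $\Phi=x+e^x+z-e^{-z}$, which starts at zero. Its first-order increment is
$$\frac u{1-p}+\frac v{1-q}\le2\eta\big(2\epsilon p+\lambda/2\big)\le36\eta\epsilon,$$
since the terms $\pm pq$ cancel. The function $-e^{-z}$ is concave, so the Taylor remainders up to time $T$ sum to at most $\frac e2\sum_tu_t^2$. By (4), this is at most $e\eta^2\sum_t\|g_t\|^2\le2e\eta<1$. At time $T$ we have $\Phi\ge z_T\ge\log\frac1{4\epsilon}$. Therefore $36\eta\epsilon T\ge\log\frac1{4\epsilon}-1\ge\log\frac1{12\epsilon}$.

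**Part (c).** We build a long corridor with a gentle slope, an idea used in query and communication lower bounds [20, 21].

*The game.* For $k\ge2$, take $k$ groups of $m=10^4k$ agents. Put $D=2^k$, $\xi=1/(4Dm)$ and $\epsilon=\xi/100$. It suffices to treat these values of $\epsilon$, since consecutive ones have bounded ratio.

Let $z_l$ be the fraction of group $l$ playing 1. Say that $z_l$ *matches* bit 0 if $z_l\le0.6$, *matches* bit 1 if $z_l\ge0.8$, and is *undecided* otherwise.

Let $v_0=0,v_1,\dots,v_{D-1}$ be a Hamiltonian path of the cube $\{0,1\}^k$. For $j\le D-2$, let $c_j$ be the coordinate changed between $v_j$ and $v_{j+1}$. Put $y_j(z)=z_{c_j}$ if it changes to 1, and $y_j(z)=1-z_{c_j}$ otherwise. Set $y_{-1}=y_{D-1}=0$.

Let $S_j$ consist of the $z\in[0,1]^k$ that match $v_j$ in all coordinates, except that $z_{c_j}$ may be undecided when $j\le D-2$. These sets are disjoint. Define
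$$r=\frac12+\frac{2j+y_{j-1}(z)+y_j(z)}{4D}\ \text{ on }S_j,\qquad r=0\ \text{ outside }S=\bigcup_jS_j.$$

*The iterates stay near $S$.* Fix an iterate. Let $\bar z=\mathbb Ez$, and let $\mathcal E$ be the event $\|z-\bar z\|_\infty\le0.04$. By Hoeffding's inequality, $\Pr(\mathcal E^c)\le2ke^{-32k}\le\xi/10$. At time zero, $\mathcal E$ implies $z\in S_0$. So (4) gives $\Pr(z\in S)\ge V(\theta_t)\ge(1-\xi/10)/2$ at every time, and hence
$$\Pr(\mathcal E\cap\{z\in S\})\ge0.4.\tag{9}$$
Choose $j_t$ so that $S_{j_t}$ contains a point within $\ell_\infty$-distance $0.04$ of $\bar z_t$. Necessarily $j_0=0$.

*An $\epsilon$-Nash iterate has $j_t\ge D-2$.* Let $U$ be the box of radius $0.05$ around $\bar z$. On $\mathcal E$, it contains $z$ and every point obtained by changing one agent's action. No coordinate matches both bits within $U$. So there is a vertex $v_j$ such that, throughout $U$, each coordinate either matches $v_j$ or is undecided. Then
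$$S\cap U\subseteq S_j\cup\{z\in S_{j-1}:z_{c_{j-1}}\text{ is undecided}\},$$
where the second set is absent for $j=0$. In particular, $j_t\in\{j-1,j\}$. Suppose the iterate is $\epsilon$-Nash and $j\le D-2$.

If $j\ge1$, switch one agent of group $c_{j-1}$ in the direction that raises $y_{j-1}$. Between points of $U$, this switch never leads out of $S$ and never lowers $r$. If either point is in $S$, it raises $r$ by at least $\xi$. By (9), the agent's forward action beats its other action by at least $0.4\xi-\xi/10=0.3\xi$. The $\epsilon$-Nash condition then forces it to play forward with probability at least $29/30$. This holds for the whole group, so $y_{j-1}(\bar z)\ge29/30$. Hence coordinate $c_{j-1}$ matches $v_j$ throughout $U$, and $S\cap U\subseteq S_j$. This inclusion also holds when $j=0$.

Within $U$, membership in $S$ is now independent of $z_{c_j}$. The same argument applied to group $c_j$ gives $y_j(\bar z)\ge29/30$. So $\bar z_{c_j}$ matches $v_{j+1}$, contradicting the choice of $v_j$. Thus $j=D-1$, and $j_t\ge D-2$.

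*Crossing the corridor is slow.* If $|j-j'|\ge2$, the corresponding edges of the path are disjoint faces of the cube (for index $D-1$, use the last vertex). Some coordinate is then fixed at opposite bits on the two faces, so $S_j$ and $S_{j'}$ are at $\ell_\infty$-distance at least $0.2$. Consequently,
$$|j_t-j_{t'}|\ge2\quad\Longrightarrow\quad\|\bar z_t-\bar z_{t'}\|_\infty\ge0.1.\tag{10}$$
An agent's probability of action 1 is $\frac12$-Lipschitz in its parameters. Thus $\|\bar z_{t+1}-\bar z_t\|_\infty\le\eta_t\|g_t\|/(2\sqrt m)$, and (4) gives
$$\sum_t\|\bar z_{t+1}-\bar z_t\|_\infty^2\le\frac1{8Nm}<0.01.\tag{11}$$
By (10) and (11), $j_t$ changes by at most one per step. If iterate $T$ is $\epsilon$-Nash, then $j_t$ has visited $0,2,\dots,D-2$ in order by time $T$. So (10) gives $\sum_{t<T}\|\bar z_{t+1}-\bar z_t\|_\infty\ge D/40$. By the Cauchy–Schwarz inequality and (11),
$$T\ge8Nm\,(D/40)^2=\frac{km^2D^2}{200}=\Omega(\epsilon^{-2}).$$
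Finally, $N=10^4k^2=O(\log^2(1/\epsilon))$. □
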